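# Sharp Horizon Bounds for Convex Temporal Logic Specifications on Decoupled Linear Systems of High Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** High Order Control Lyapunov-Barrier Functions (HOCLBFs) enforce a Signal Temporal Logic (STL) formula through the tasks that fall within a receding horizon $H$. The method does not say which $H$ is long enough, or whether tight control bounds can be met. In this paper, we determine the horizon that an arbitrary controller needs. We consider systems whose outputs all obey the same linear equation $P(d/dt)y_i=u_i$ of order $m$, with box control bounds. The specifications are conjunctions of "always" formulae whose convex predicates confine the output to a corridor of bounded width. We construct a controller that satisfies every satisfiable such formula with a control bound larger by a fraction $\varepsilon$, once $H$ is of order $1/\varepsilon$. For $m\ge2$ and at least two outputs, no smaller order suffices, even for stable systems. For fixed $\varepsilon$, the controller's excess quadratic cost per unit time is $O(H^{-2\nu})$, where $\nu$ is the least multiplicity of an imaginary root of $P$, if there is one. This order is also optimal. With "eventually" formulae and at least two outputs, no finite horizon suffices under any finite control bound.

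## I. Introduction

Control Barrier Functions (CBFs) turn state constraints into linear constraints on the control, so that a safe control can be found by a Quadratic Program (QP) at each time [1]. High Order CBFs (HOCBFs) extend this to arbitrary relative degree [2]. The HOCLBFs of Xiao, Belta and Cassandras [3] also handle constraints that are initially violated. They are used there to enforce STL formulae [4], following the relative-degree-one approach of [5].

The controller of [3] considers an atomic formula only when its time interval meets $[t,t+H]$. The choice of $H$ is left to the available computing power, conflicts are handled by relaxing later tasks, and feasibility under tight control bounds is left open. Later work accounts for control bounds for single integrators with a precomputed task order [6], and for one convergence task of relative degree one [7]. High relative degree has been treated with reference governors [8] and with planners for the whole formula [9]. Receding horizons also underlie model predictive control for STL [10]. These works do not determine how much of a formula a controller must see in order to satisfy it whenever that is possible.

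The closest quantitative results come from other settings. Averaging staggered plans gives a cost ratio $1+O(1/H)$ in online convex optimization with switching costs [11]. The influence of the distant future decays exponentially under uniform second-order and controllability conditions [12]. Under suitable assumptions, so does the value of further disturbance preview for a fixed safe set [13]. STL tasks need not be this regular: they are hard constraints, and they can be arbitrarily many, dense and tight.

In this paper, we consider decoupled linear systems and conjunctions of "always" formulae with convex predicates and bounded width. We obtain the following results.

- One controller, with a horizon of order $1/\varepsilon$ and a control reserve $\varepsilon$, satisfies every satisfiable such formula and nearly minimizes the cost (Thm. 1). Its horizon does not depend on the number of tasks or outputs, and no robustness margin is assumed.
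- The order $1/\varepsilon$ is necessary when the relative degree and the number of outputs are at least two (Thm. 2). The order of the excess cost is optimal when the system has an imaginary pole (Thm. 3).
- With at least two outputs, "eventually" formulae rule out any such guarantee, even if their intervals are arbitrarily short (Thm. 4).

Thus the poles of the system determine how fast the cost improves with $H$, but not how fast the required reserve shrinks.

Our controller borrows averaging from [11] and gluing by partitions of unity from smooth selection theory [14]. Its cost analysis adapts the Caccioppoli inequality of elliptic regularity [15]. We close with a planar double integrator, on which the pointwise QP of [3] can need exponentially large controls.

## II. Preliminaries

Consider the control system
$$P(d/dt)\,y=u,\qquad y,u\in\mathbb R^d, \tag{1}$$
where the monic real polynomial $P$ of degree $m\ge1$ acts on each coordinate. The state is $x=(y,\dots,y^{(m-1)})$, and each output has relative degree $m$. Examples are integrator chains ($P=s^m$) and vehicles with drag ($P=s(s+a)$) or actuator lag ($P=s^2(s+a)$).

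We write $Py$ for $P(d/dt)y$, and use the same convention for other polynomials, such as the derivatives $P^{(j)}$. Zero counts as an imaginary root. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. The control bound and the cost are
$$|u(t)|_\infty\le M,\qquad J=\int_0^T|u(t)|^2dt. \tag{2}$$

### A. High Order Control Lyapunov-Barrier Functions

For a predicate $b(y)\ge0$, let $\psi_0=b$ and $\psi_i=\dot\psi_{i-1}+\alpha_i(\psi_{i-1})$, with extended class $\mathcal K$ functions $\alpha_i$. The HOCLBF constraint $\psi_m\ge0$ has the form
$$\nabla b(y)\cdot u\ge\Psi(x). \tag{3}$$
The controller of [3] minimizes $|u|^2$ at each time, subject to one such constraint for each atomic formula in the horizon.

### B. Signal Temporal Logic (STL)

Let $0\le t_a\le t_b\le T$. The atomic formula $\mathcal G_{[t_a,t_b]}(y\in K)$ requires $y(t)\in K$ for all $t\in[t_a,t_b]$, and $\mathcal F_{[t_a,t_b]}(y\in K)$ requires this for some such $t$. A requirement at a single instant is a $\mathcal G$ formula with $t_a=t_b$.

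**Definition 1.** (*Convex formula*) A convex formula is a finite conjunction of $\mathcal G$ formulae with closed convex sets. Let $K(t)$ be the intersection of the sets whose intervals contain $t$. The formula has *width* $W$ if $K(t)$ has diameter at most $W$ in $|\cdot|_\infty$ for all $t\in[0,T]$.

A formula is *$M$-satisfiable* if some trajectory from the given $x(0)$ satisfies it with $|u|_\infty\le M$.

**Example:** A planar robot $\ddot y=u$ must be in given discs during given intervals, and must obey the *workspace formula* $\mathcal G_{[0,T]}(|y|_\infty\le W/2)$. This is a convex formula of width $W$.

## III. Problem Formulation and Approach

**Problem 1** (*Optimal control with STL constraints* [3]). Minimize $J$ subject to (1), the bound $M$ and a formula $\varphi$. We denote the optimal value by $J^*$.

**Definition 2.** (*$H$-controller*) An $H$-controller is any deterministic rule whose control on $[0,t]$ depends on $\varphi$ only through the atomic formulae with $t_a\le t+H$.

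An $H$-controller may know $P,M,W,T$ and $x(0)$, and may use unlimited memory and computation. The scheme of [3] is an $H$-controller, however its class $\mathcal K$ functions and relaxations are chosen from the visible formulae.

**Problem 2** (*Choice of the horizon*). Given a reserve $\varepsilon\in(0,1]$, find the least $H$ for which some $H$-controller satisfies every $M$-satisfiable formula with $|u|_\infty\le(1+\varepsilon)M$. Determine how close its cost can be to $J^*$.

The natural unit of time is
$$\tau=(W/M)^{1/m}.$$
In the proofs we measure $t,y,u$ in units of $\tau,W,M$. Then $\tau=W=M=1$, and $P$ becomes $\tau^mP(s/\tau)$. Positive constants $c,C$ may change from line to line. They depend only on this normalized polynomial and, in Sec. IV-A, on a fixed integer $n$. For integrator chains the normalized polynomial is always $s^m$.

Our approach is to solve Problem 1 on overlapping windows, *leaving the state at the start of each later window free*. Earlier decisions then cannot make a planning problem infeasible. We move slowly from each plan to the next. Convexity preserves the predicates, and the reserve pays for the transition. For the lower bounds, we build formulae that keep the actuators saturated, so that a faster transition is impossible.

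## IV. Horizon Bounds

### A. A Controller that Blends Plans

If $H>T$, the whole formula is visible at time 0, so assume $H\le T$. Let $L=T/\lceil 2T/H\rceil\in[H/3,H/2]$, and define the windows
$$I_k=[(k-1)L,(k+1)L],\qquad k=1,\dots,T/L-1.$$

Fix an integer $n\ge m$. Let $\beta$ increase from $\beta(0)=0$ to $\beta(1)=1$, with $\beta'(v)$ proportional to $[v(1-v)]^{2n-1}$. Define weights $\phi_k(t)=\beta(1-|t/L-k|)$ on $I_k$, and zero elsewhere. As an exception, the first weight equals 1 on $[0,L]$ and the last equals 1 on $[T-L,T]$.

Then $\sum_k\phi_k=1$ on $[0,T]$. With $\rho_k(t)=1-(t/L-k)^2$, we have on $I_k$
$$\phi_k\ge c\rho_k^{2n},\qquad|\phi_k^{(j)}|\le CL^{-j}\rho_k^{2n-j}\quad(1\le j\le m). \tag{4}$$

> **Algorithm 1.** At time $(k-1)L$, compute a plan $y_k$ on $I_k$ that minimizes $\int_{I_k}|Py_k|^2dt$ subject to
> $$y_k(t)\in K(t),\qquad|Py_k(t)|_\infty\le(1+\varepsilon/2)M\qquad(t\in I_k).$$
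> Only $y_1$ is required to start from $x(0)$. Apply the control $u=Py$, where $y=\sum_k\phi_ky_k$.

Since $2L\le H$, this is an $H$-controller. We first record a standard estimate.

**Lemma 1.** If a scalar function satisfies $|z|\le1$ and $|Pz|\le A$ on an interval of length at least 1, then $|z^{(j)}|\le C(1+A)$ there for $0\le j\le m$.

*Proof.* On a unit subinterval, subtract from $z$ the zero-state response to $Pz$. The derivatives of that response up to order $m$ are at most $CA$. The remainder is bounded by $1+CA$ and lies in the kernel of $P$, on which all norms are equivalent. ∎

By Lem. 1 and weak compactness, each feasible planning problem has a minimizer. By Leibniz's rule, the extra control caused by a weight is
$$R_kz:=P(\phi_kz)-\phi_kPz=\sum_{j=1}^m\frac{\phi_k^{(j)}}{j!}\,P^{(j)}z. \tag{5}$$

Let $\nu$ be the least multiplicity of an imaginary root of $P$, and let $\nu=n$ if there is none.

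**Lemma 2.** Let $L\ge1$ and $0<\varepsilon\le1$. Let $z$ be a scalar function on $I_k$ with $|z|\le1$ and $|Pz|\le3$. Then

1. $|R_kz|\le C/L$, also when $z$ is given on only one half of $I_k$;
2. $|R_kz|\le\frac\varepsilon2(\phi_k+\eta)$, where $\eta=C(\varepsilon L)^{-2n}$;
3. $\displaystyle\int_{I_k}\frac{|R_kz|^2}{\phi_k}\le\int_{I_k}\phi_k|Pz|^2+CL^{1-2\nu}$.

*Proof.* We drop the index $k$. By (4), (5) and Lem. 1,
$$|Rz|\le C\sum_{j=1}^mL^{-j}\rho^{2n-j},$$
which gives part 1.

Let $A\ge1$ be a constant. Where $\rho\ge A/(\varepsilon L)$, each term of the sum is at most $\varepsilon\rho^{2n}/A$. Elsewhere each term is at most $\varepsilon A^{2n}(\varepsilon L)^{-2n}$. Taking $A$ large gives part 2.

For part 3, let $\|\cdot\|$ be the norm of $L^2(I_k)$. By (4) and (5),
$$\|Rz/\sqrt\phi\|\le C\sum_{j=1}^mL^{-j}\|\rho^{n-j}P^{(j)}z\|. \tag{6}$$
For a root $\lambda$ of multiplicity $\mu$ and for $0\le l\le\mu$, let
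$$f_l=\big[P/(s-\lambda)^l\big]z,\qquad a_l=L^{-l}\|\rho^{n-l}f_l\|.$$
Then $f_0=Pz$ and $\dot f_l-\lambda f_l=f_{l-1}$. Also $|f_l|\le C$ by Lem. 1.

The rational function $P^{(j)}/P$ is strictly proper and has poles of order at most $j$. By partial fractions, $P^{(j)}z$ is a fixed linear combination of the functions $f_l$ with $1\le l\le j$, taken over all roots. For $l\le j$, distinguishing $L\rho\ge1$ from $L\rho<1$ gives
$$L^{-j}\rho^{n-j}\le L^{-l}\rho^{n-l}+L^{-n}.$$
Moreover $\nu\le n$ and $a_0^2\le C\int\phi|Pz|^2$. By (6), it therefore suffices to prove, for every root and every $\delta>0$, that
$$a_l\le\delta a_0+C_\delta L^{1/2-\nu}\qquad(1\le l\le\mu). \tag{7}$$

*Imaginary $\lambda$.* We have $a_\mu\le CL^{1/2-\mu}\le CL^{1/2-\nu}$. The operator $d/dt-\lambda$ is skew-adjoint, and $\rho$ vanishes at both ends of $I_k$. For $1\le l<\mu$, integration by parts gives
$$\int\rho^{2n-2l}|f_l|^2=-\int\rho^{2n-2l}\bar f_{l-1}f_{l+1}-(2n-2l)\int\rho^{2n-2l-1}\dot\rho\,\bar f_lf_{l+1}.$$
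Since $|\dot\rho|\le2/L$, we get $a_l^2\le a_{l-1}a_{l+1}+Ca_la_{l+1}$. Hence $a_l\le\delta a_{l-1}+C_\delta a_{l+1}$ for every $\delta>0$.

Upward induction on $l$, absorbing a small multiple of $a_l$ at each step, gives $a_l\le\delta a_0+C_\delta a_{l+1}$. Downward induction then gives $a_l\le\delta a_0+C_\delta a_\mu$. This proves (7).

*Non-imaginary $\lambda$.* Now
$$\operatorname{Re}\int\rho^{2n}\bar f_lf_{l-1}=-(\operatorname{Re}\lambda)\|\rho^nf_l\|^2-n\int\rho^{2n-1}\dot\rho\,|f_l|^2.$$
We use $L^{-1}\rho^{2n-1}\le\delta\rho^{2n}+C_\delta L^{-2n}$, with $\delta$ small compared with $|\operatorname{Re}\lambda|$. This yields
$$\|\rho^nf_l\|\le C\|\rho^nf_{l-1}\|+CL^{1/2-n},$$
and so $\|\rho^nf_l\|\le Ca_0+CL^{1/2-n}$. The inequality $L^{-l}\rho^{n-l}\le\delta\rho^n+C_\delta L^{-n}$ now gives (7). ∎

**Theorem 1.** There is a constant $C$ with the following property. Let $0<\varepsilon\le1$ and $C\tau/\varepsilon\le H\le T$, and let $\varphi$ be a convex formula of width $W$.

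(a) If all planning problems are feasible, then Algorithm 1 satisfies $\varphi$ with $|u|_\infty\le(1+\varepsilon)M$.

(b) If $\varphi$ is $M$-satisfiable, then all planning problems are feasible, and
$$J\le\Big[1+C\Big(\frac{\tau}{\varepsilon H}\Big)^{2n}\Big]J^*+C\,dM^2T\Big(\frac\tau H\Big)^{2\nu}. \tag{8}$$

*Proof.* Write $u_k=Py_k$.

(a) The output $y(t)$ is a convex combination of points of $K(t)$, so it satisfies $\varphi$. It starts from $x(0)$ because $y=y_1$ on $[0,L]$.

On the overlap of two windows,
$$u=\phi_ku_k+\phi_{k+1}u_{k+1}+R_{k+1}(y_{k+1}-y_k).$$
Part 1 of Lem. 2 applies to each coordinate of $y_{k+1}-y_k$. Hence $|u|_\infty\le1+\varepsilon/2+C/L\le1+\varepsilon$. Outside the overlaps, $u$ equals a single $u_k$.

(b) Let $y^*$ be any trajectory from $x(0)$ that satisfies $\varphi$ with $|u^*|_\infty\le1$. Its restrictions are feasible plans. Put $z_k=y_k-y^*$ and $r_k=R_kz_k$.

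For small $\theta>0$, consider the plan $y_k-\theta(\phi_k+\eta)z_k$. It lies in $K(t)$ by convexity, and it starts from $x(0)$ if $k=1$. Its control is
$$[1-\theta(\phi_k+\eta)]u_k+\theta(\phi_k+\eta)u^*-\theta r_k.$$
By part 2 of Lem. 2, the maximum norm of this control is at most
$$1+\tfrac\varepsilon2-\theta\tfrac\varepsilon2(\phi_k+\eta)+\theta|r_k|_\infty\le1+\tfrac\varepsilon2.$$
So this plan is feasible. Since $y_k$ is optimal, differentiating the cost at $\theta=0$ gives
$$\int_{I_k}u_k\cdot\big[(\phi_k+\eta)(u_k-u^*)+r_k\big]\le0.$$
Because $u_k\cdot(u_k-u^*)\ge-|u^*|^2/4$, it follows that
$$\int_{I_k}u_k\cdot\big[\phi_k(u_k-u^*)+r_k\big]\le\frac\eta4\int_{I_k}|u^*|^2. \tag{9}$$

From $y=y^*+\sum_k\phi_kz_k$ we get $u=\sum_k\phi_k(u_k+r_k/\phi_k)$ almost everywhere, summing over the windows that contain $t$. We apply Jensen's inequality and the identity
$$|u_k|^2=|u^*|^2+2u_k\cdot(u_k-u^*)-|Pz_k|^2.$$
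This gives
$$|u|^2\le|u^*|^2+\sum_k\Big(2u_k\cdot[\phi_k(u_k-u^*)+r_k]+\frac{|r_k|^2}{\phi_k}-\phi_k|Pz_k|^2\Big).$$
Integrate, and use (9) together with part 3 of Lem. 2 in each coordinate. There are fewer than $T/L$ windows, and almost every time lies in at most two of them. Therefore
$$J\le(1+\eta)\int_0^T|u^*|^2+CdTL^{-2\nu}.$$
Taking the infimum over $y^*$ proves (8). ∎

Since $J^*\le dM^2T$ and $n\ge\nu$, the excess cost per unit time is $O(H^{-2\nu})$ for fixed $\varepsilon$. For integrator chains the last term of (8) is $CdW^2T/H^{2m}$. If $P$ has no imaginary root, any power of $1/H$ can be achieved by choosing $n$.

**Remark 1.** (*Conflicts are local*) Part (a) says that if no window contains a conflict, then the whole formula can be satisfied with the reserve. No predicate has to be relaxed.

**Remark 2.** (*Margin instead of reserve*) Suppose $x(0)=0$, and $\varphi$ is $M$-satisfiable and contains the workspace formula. Then $y/(1+\varepsilon)$ obeys the original bound $M$ and misses each predicate set by at most $\varepsilon W/2$. For $H\ge C\tau$, an error of order $W\tau/H$ is therefore attainable with no reserve.

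**Remark 3.** (*Implementation with QPs*) Let $e$ be the deviation of the actual output from the blended one, with zero initial state. The HOCBFs $r\pm e_i$ with linear gain $p$ give the constraints $|(d/dt+p)^me_i|\le p^mr$. These define a nonempty interval for each $u_i$, and they imply $|(d/dt+p)^je_i|\le p^jr$ for all $j\le m$. Hence
$$|Pe_i|\le r\sum_j|P^{(j)}(-p)|\,p^j/j!.$$
For small $r$ this is at most $\varepsilon M$, so the QP with control bound $(1+2\varepsilon)M$ is always feasible. It satisfies $\varphi$ if the plans were made for predicate sets shrunk by $r$.

### B. Lower Bounds

We use the following classical facts on disconjugate operators [16], [17, Ch. 9–10]. For $P=s^m$, formula (10) represents a divided difference by a B-spline.

**Lemma 3.** On every sufficiently short interval, a nonzero solution of $Pf=0$ has at most $m-1$ zeros, counted with multiplicity. For any points $p_0<\dots<p_m$ in such an interval, there are numbers $\gamma(p_l)$ of sign $(-1)^{m-l}$ and a bounded function $B\ge0$ such that
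$$\sum_{l=0}^m\gamma(p_l)f(p_l)=\int_{p_0}^{p_m}B\,Pf \tag{10}$$
for every $f$ with $f^{(m-1)}$ absolutely continuous.

**Theorem 2.** Let $m\ge2$, $d\ge2$ and $x(0)=0$. For every $H\ge\tau$ there are two $M$-satisfiable convex formulae of width $W$ with the following property. Suppose that, on both formulae, an $H$-controller uses $|u|_\infty\le(1+\varepsilon)M$ and stays within distance $r$ of each predicate set during its interval, where $\varepsilon,r\ge0$. Then
$$\varepsilon+\frac rW\ge c\,\frac\tau H.$$

The proof builds a family of trajectories $\bar y+\chi z$, along which the two actuators take turns being saturated. While one actuator recovers, the other keeps the parameter $\chi$ from changing. The required value of $\chi$ is revealed only at the end.

*Proof.* Further coordinates play no role, so let $d=2$.

*Step 1: a periodic trajectory.* Starting from the normalized units, measure time in units of a small $h\le1$ and the output in units of $h^m$. The control bound stays 1, the width becomes $h^{-m}$, and the polynomial tends to $s^m$ as $h\to0$.

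For each integer $j$, assign a *long block* $[4j,4j+5]$ and a *short block* $[4j+6,4j+7]$ to coordinate 1 if $j$ is even, and to coordinate 2 if $j$ is odd. On these two blocks, set that coordinate of $\bar u$ equal to $s_j=(-1)^{\lfloor j/2\rfloor}$. Set it to zero in the unit gaps between its blocks. Then $\bar u(t+8)=-\bar u(t)$.

Let $\Phi$ be the state transition matrix over time 8. For $P=s^m$, the matrix $I+\Phi$ is invertible. So for small $h$, the control $\bar u$ has a response with $\bar y(t+8)=-\bar y(t)$, bounded uniformly in $h$. Fix $h$ so small that $|\bar y|_\infty\le h^{-m}/4$ and Lem. 3 holds on intervals of length 6. This change of units affects only the constants.

*Step 2: a free direction.* Choose $m-2$ non-integer *pins* in each long block and $m-1$ in each short block, at fixed relative positions. For each block, take a nonzero solution of $P\omega=0$ that vanishes at its pins. For a long block, require also that $\omega(4j+6)=0$.

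By Lem. 3, the pins are the only zeros of $\omega$ in the block, and they are simple. Normalize $\omega$ to equal 1 at the right end of the block.

Let $\sigma=1$ for long blocks and $\sigma=(-1)^j$ for short ones. Choose a smooth 16-periodic function $z$ with $z_i=\sigma s_j\omega$ on every block of coordinate $i$. Then $Pz_i=0$ on those blocks. Hence, for a small constant $a>0$, the trajectories $y^\pm=\bar y\pm az$ stay in the workspace and satisfy
$$|Py_i^\pm|=1\ \text{ on the blocks of coordinate }i,\qquad|Py_i^\pm|\le\tfrac12\ \text{ in its gaps}.$$

Both trajectories can be joined from $x(0)=0$ within the control bound. To do so, multiply $y_i^\pm$ by a smooth function that rises from 0 to 1 in finitely many small steps, each inside a gap of coordinate $i$. If the steps are small enough, the extra control, computed as in (5), is at most $1/2$. This ends by an integer time $t_0$.

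*Step 3: the formulae.* Let $t_1=t_0+16$, let $t_2$ be the least integer greater than $t_1+H$, and let $T=t_2+16$. The formula $\varphi^\pm$ is the conjunction of the workspace formula and the following requirements:

- $y(t)\in\bar y(t)+\mathbb Rz(t)$ at every integer $t\in[t_0,T]$;
- $y_i(p)=\bar y_i(p)$ at every pin $p\in[t_0,T]$ of coordinate $i$;
- $y(t_2)=y^\pm(t_2)$.

By Step 2, both formulae are satisfiable with control bound 1.

*Step 4: the parameter moves slowly.* Consider the controller's trajectory on either formula. Put $e=y-\bar y$ and $\theta=\varepsilon+r$. Then $|e_i|\le r$ at the pins of coordinate $i$. At integer times there are numbers $\chi_t$ with $|e(t)-\chi_tz(t)|_\infty\le r$, and we may take $\chi_{t_2}=\pm a$.

Take a block of coordinate $i$ inside $[t_0,T]$. Let $k=2$ if it is long and $k=1$ if it is short. Its pins, together with $k+1$ consecutive integers $t,\dots,t+k$ in it, form $m+1$ points. On the block we have $s_jPe_i=s_ju_i-1\le\varepsilon$. Applying (10) to $s_je_i$ gives
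$$\sigma\sum_{l=0}^kw_l\chi_{t+l}\le C\theta,\qquad w_l=\gamma(t+l)\,\omega(t+l).$$

Applying (10) to $\omega$ gives $\sum_lw_l=0$. Each pin to the right of $t+l$ changes the signs of both $\gamma(t+l)$ and $\omega(t+l)$, so $w_l$ has sign $(-1)^{k-l}$.

Let $\Delta_t=\chi_{t+1}-\chi_t$. Any three consecutive integers lie in a long block. Hence, away from the ends of $[t_0,T]$,
$$\Delta_{t+1}\le\kappa_t\Delta_t+C\theta, \tag{11}$$
where $\kappa_t=w_0/w_2>0$ is periodic in $t$. The short blocks give
$$\Delta_t\le C\theta\ \ (t\equiv6\bmod8),\qquad\Delta_t\ge-C\theta\ \ (t\equiv2\bmod8). \tag{12}$$
By (11), the first bound in (12) propagates forward and the second propagates backward. At most seven steps are needed in each direction. Thus $|\Delta_t|\le C\theta$ for $t_1\le t\le t_2$.

*Step 5: conclusion.* The controller cannot distinguish $\varphi^+$ from $\varphi^-$ up to time $t_1$, so we can use the same $\chi_{t_1}$ for both. For one of the two signs,
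$$a\le|\chi_{t_2}-\chi_{t_1}|\le C\theta(H+1).$$
Returning to the original units proves the claim. ∎

With $r=0$, Thm. 2 shows that the horizon in Thm. 1 has the optimal order. With $\varepsilon=0$, it shows the same for the error in Rem. 2. It makes no assumption on the roots of $P$. The roots do govern the cost, as the next theorem confirms.

**Theorem 3.** Suppose $P$ has an imaginary root $\lambda$ of multiplicity $\nu$. Let $x(0)=0$, $H\ge\tau$ and $T\ge CH$. For every $H$-controller, with any control bound, there is an $M$-satisfiable convex formula of width $W$ that the controller either violates or satisfies at cost
$$J\ge2J^*+c\,dM^2T(\tau/H)^{2\nu}.$$

*Proof.* Let $w(t)=\frac12\operatorname{Re}e^{\lambda t}$. Fix $h\le1/m$ so small that Lem. 3 holds on intervals of length $mh$. Let $A\ge3$ be a constant to be chosen, assume $T\ge4AH$, and put $t_j=jAH$ for $1\le j\le T/(AH)-1$.

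Besides the workspace formula, require
$$y_i(t_j+lh)=\sigma_{ij}\,w(t_j+lh),\qquad l=0,\dots,m-1,$$
with signs $\sigma_{ij}=\pm1$.

For any signs, the formula is satisfied by $y_i=g_iw$. Here $|g_i|\le1$, $g_i=0$ near time 0, $g_i=\sigma_{ij}$ on $[t_j,t_j+1]$, and $|g_i^{(l)}|\le C(AH)^{-l}$. Since $P^{(l)}(\lambda)=0$ for $l<\nu$, Leibniz's rule gives $|Py_i|\le C(AH)^{-\nu}$. So for large $A$ the formula is satisfiable with bound 1, and
$$J^*\le CdT(AH)^{-2\nu}. \tag{13}$$

Now consider the controller's trajectory. Let $Q=P/(s-\lambda)^\nu$ and $f=Qy_i$. Then $(d/dt-\lambda)^\nu f=u_i$, and $|Qw|$ is a positive constant. Let $E_{ij}$ be the integral of $u_i^2$ over $[t_j-2H,t_j+1]$.

If the formula is satisfied, then $y_i-\sigma_{ij}w$ vanishes at the $m$ prescribed times. By Lem. 3, a solution of the homogeneous equation is determined by its values at those times. Subtracting the zero-state response to $u_i$ therefore gives
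$$|f(t_j)-\sigma_{ij}Qw(t_j)|\le C\sqrt{E_{ij}}.$$

Let $\hat f$ be the value that $f(t_j)$ would take with zero control after time $t_j-2H$. By the Cauchy–Schwarz inequality,
$$|f(t_j)-\hat f|\le CH^{\nu-1/2}\sqrt{E_{ij}}.$$
The number $\hat f$ depends only on the signs with index less than $j$. So we can choose the signs successively such that $|\hat f-\sigma_{ij}Qw(t_j)|\ge|Qw(t_j)|$. Then $E_{ij}\ge cH^{1-2\nu}$.

Summing over $i$ and $j$ gives $J\ge cdTA^{-1}H^{-2\nu}$. The constants here and in (13) do not depend on $A$, and $2\nu>1$. Taking $A$ large proves the claim. ∎

### C. Eventually Formulae

If an instant is assigned to each $\mathcal F$ formula in advance, it becomes a $\mathcal G$ formula and Thm. 1 applies to the result. The next theorem shows that these instants cannot, in general, be chosen within a finite horizon.

**Theorem 4.** Let $d\ge2$ and $x(0)=0$, and let $H$, $\bar M$ and $\ell_0$ be arbitrary positive numbers. There are two $M$-satisfiable formulae such that every $H$-controller with $|u|_\infty\le\bar M$ violates one of them. Each is a conjunction of a convex formula of width $W$ and of $\mathcal F$ formulae with half-space predicates and intervals of length at most $\ell_0$.

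*Proof.* By Lem. 1, every trajectory in the workspace with $|u|_\infty\le\bar M$ has $|\dot y|_\infty\le V$, for some $V$ that depends on $\bar M$.

Let $g$ be a smooth function that rises from 0 near time 0 to 1 on $[1,\infty)$. Choose $a\in(0,1/2]$ with $|P(ag)|\le1$, and let $\ell=\min\{\ell_0,a/(2V)\}$. For small $b>0$, the trajectories
$$y^\pm(t)=\pm g(t)\,\big(a,\ b\cos(2\pi t/\ell),\ 0,\dots,0\big)$$
stay in the workspace and obey the control bound 1.

Take $T>H+1$ with $T-1$ a multiple of $\ell$, and divide $[1,T]$ into intervals of length $\ell$. Refine this division to a grid of step $\delta<b/(2V)$. Besides the workspace formula, require:

- $y_2\ge b$ at some time in each interval of length $\ell$;
- $ay_2=by_1\cos(2\pi t/\ell)$ at each grid time;
- $y_1(T)=\pm a$.

The trajectories $y^\pm$ satisfy the respective formulae.

The controller produces the same $y_1(1)$ on both formulae. If it satisfied both, then on one of them $y_1$ would vanish somewhere in $[1,T]$. On the interval of length $\ell$ containing that zero, we would have $|y_1|\le V\ell\le a/2$. Then $y_2\le b/2$ at its grid times, and $y_2\le b/2+V\delta<b$ throughout it. This violates an $\mathcal F$ formula. ∎

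**Solution to Problem 2:** Let $m,d\ge2$, and consider convex formulae of width $W$. As $\varepsilon\to0$, the least horizon lies between $c\tau/\varepsilon$ and $C\tau/\varepsilon$. If $P$ has an imaginary root, then for fixed $\varepsilon$ and $T\ge CH$, the best worst-case excess cost per unit time has order $H^{-2\nu}$. Algorithm 1 attains both orders. If $\mathcal F$ formulae are allowed, no finite horizon suffices.

## V. Case Study

We return to the planar robot $\ddot y=u$. Here $\tau=\sqrt{W/M}$ and $\nu=2$.

### A. An Explicit Horizon

If only feasibility is needed, the plans can use the bound $M$, and the weights can be piecewise quadratic with $|\dot\phi_k|\le2/L$ and $|\ddot\phi_k|\le4/L^2$.

Each coordinate $z$ of the difference of two plans has $|z|\le W$ and $|\ddot z|\le2M$. Comparing $\dot z$ with its mean over an interval of length $\sqrt2\,\tau$ gives $|\dot z|\le2\sqrt2\,M\tau$. Hence
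$$|R_kz|\le M\Big(\frac{8\sqrt2\,\tau}{L}+\frac{4\tau^2}{L^2}\Big).$$
So $H=2L=24\sqrt{W/M}/\varepsilon$ suffices when $T$ is a multiple of $L$.

### B. The Pointwise QP

We now show that the pointwise minimization of [3] cannot replace planning.

Place discs of radius $\xi$ at the vertices of an equilateral triangle of side $8\xi$. The robot starts at a vertex $c_0$ with velocity $v_0\ne0$. For a sequence of vertices $c_1,\dots,c_N$, let
$$\varphi=\bigwedge_{j=1}^N\mathcal G_{[j\Theta-1,\,j\Theta]}\big(\xi^2-|y-c_j|^2\ge0\big),\qquad\Theta>H+1.$$
There is no workspace formula here. For large $\Theta$, the formula is satisfiable with arbitrarily small controls. An $H$-controller that stops at each vertex satisfies it with a bound independent of $N$.

**Proposition 1.** Consider the $H$-controller that minimizes $|u|^2$ subject to the constraint (3) of the atomic formula in the horizon, with any choice of the functions $\alpha_i$ and without control bounds. There is a sequence of vertices for which it either fails to satisfy $\varphi$ or has
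$$\sup_t|u(t)|\ge2\cdot3^N|v_0|-4\xi.$$

*Proof.* Let $v_j=\dot y(j\Theta)$. On $((j-1)\Theta,j\Theta]$, only the $j$th atomic formula can be in the horizon. By (3), the control is then parallel to $y-c_j$. Hence the angular momentum $(y-c_j)\times\dot y$ is constant on this interval.

The velocity $v_{j-1}$ does not depend on $c_j$. The two sides of the triangle at $c_{j-1}$ meet at $60^\circ$, so we can choose $c_j$ with
$$|(c_j-c_{j-1})\times v_{j-1}|\ge4\xi|v_{j-1}|.$$
At time $(j-1)\Theta$ the robot is within $\xi$ of $c_{j-1}$, so its angular momentum about $c_j$ is at least $3\xi|v_{j-1}|$ in magnitude. At time $j\Theta$ it is at most $\xi|v_j|$. Thus $|v_N|\ge3^N|v_0|$.

Finally, staying in the last disc for one time unit requires $|v_N|\le2\xi+\frac12\sup_t|u|$. ∎

The mechanism resembles exponential Fermi acceleration in billiards with moving walls [18].

## VI. Conclusion

We determined, up to constants, the receding horizon needed for convex "always" specifications of bounded width, on systems (1) with at least two outputs and relative degree at least two. The required control reserve decays as $1/H$, while the excess cost decays at a rate set by the imaginary poles. One controller attains both rates. It solves a convex program on each window, so it is more expensive than a pointwise QP. With "eventually" formulae, no finite horizon gives such a guarantee. The sharp reserve for a single output remains open, and nonlinear dynamics are not covered.

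## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Automatic Control*, 62(8), 2017.

[2] W. Xiao and C. Belta. High-order control barrier functions. *IEEE Trans. Automatic Control*, 67(7), 2022.

[3] W. Xiao, C. A. Belta, and C. G. Cassandras. High order control Lyapunov-barrier functions for temporal logic specifications. arXiv:2102.06787, 2021.

[4] O. Maler and D. Nickovic. Monitoring temporal properties of continuous signals. In *FORMATS/FTRTFT*, 2004.

[5] L. Lindemann and D. V. Dimarogonas. Control barrier functions for signal temporal logic tasks. *IEEE Control Systems Letters*, 3(1), 2019.

[6] A. T. Buyukkocak, D. Aksaray, and Y. Yazıcıoğlu. Control barrier functions with actuation constraints under signal temporal logic specifications. arXiv:2204.03631, 2022.

[7] A. Li, Y. Chen, C. G. Cassandras, and W. Xiao. Finite-time convergent control barrier functions with feasibility guarantees. arXiv:2603.22445, 2026.

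[8] K. Liang, M. Cai, and C.-I. Vasile. Control barrier function for linearizable systems with high relative degrees from signal temporal logics: A reference governor approach. arXiv:2309.08813, 2023.

[9] N. De Carli, G. Marchesini, and D. V. Dimarogonas. STL-GCS: A planner-controller framework for signal temporal logic via graphs of time-varying convex sets. arXiv:2607.19196, 2026.

[10] V. Raman, A. Donzé, M. Maasoumy, R. M. Murray, A. Sangiovanni-Vincentelli, and S. A. Seshia. Model predictive control with signal temporal logic specifications. In *IEEE Conf. on Decision and Control*, 2014.

[11] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew. Online algorithms for geographical load balancing. In *Int. Green Computing Conf.*, 2012.

[12] S. Na and M. Anitescu. Exponential decay in the sensitivity analysis of nonlinear dynamic programming. *SIAM J. Optimization*, 30(2), 2020.

[13] Z. Liu and N. Ozay. Quantifying the value of preview information for safety control. arXiv preprint, 2023.

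[14] C. Fefferman, A. Israel, and G. K. Luli. Finiteness principles for smooth selection. *Geometric and Functional Analysis*, 26, 2016.

[15] M. Giaquinta. *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*. Princeton University Press, 1983.

[16] G. Pólya. On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Trans. Amer. Math. Soc.*, 24, 1922.

[17] L. L. Schumaker. *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press, 2007.

[18] V. Gelfreich, V. Rom-Kedar, K. Shah, and D. Turaev. Robust exponential acceleration in time-dependent billiards. *Physical Review Letters*, 106, 2011.
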